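# A short proof of the Deep-ICE theorem for 0–1 loss in maxout networks, with a correction for ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Miao and Little (2026) introduced Deep-ICE, an $O(N^{DK+1})$ search for a maxout or ReLU network with $K$ hidden units that misclassifies the fewest of $N$ points in $\mathbb R^D$. Their formal results are stated for the maxout network. We prove their main theorem, including global optimality and the explicit time and space bounds, from one elementary lemma: every hidden unit can be replaced by one of $2\binom ND$ candidates that differs from it only by correcting mistakes. For fixed $D$ and $K$, constant working memory suffices. The proof also covers ReLU networks with $K\le2$. For general ReLU networks we show that the advertised optimality of Deep-ICE is false, and we give an exact algorithm with the weaker bound $O(N^{(D+1)K})$.

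## 1 Introduction

Small neural networks are attractive when a classifier must be inspected before it is trusted. For such models it is natural to ask for the best possible fit, measured by the number of misclassified points, or *0–1 loss*. A guarantee of this kind is most useful when its proof is also easy to inspect.

The problem is hard in general. Megiddo (1988) showed that separating two point sets by two hyperplanes is NP-complete, although separation takes polynomial time when the dimension and the number of hyperplanes are fixed. Polynomial algorithms for fixed architectures go back at least to Maass (1995). Arora et al. (2018) and Froese et al. (2022) treat ReLU networks with convex and concave losses, respectively. Khalife et al. (2021) train threshold networks in time $N^{DK}$ times a further polynomial factor. For convex polygons and three-dimensional polyhedra, Dobkin and Gunopulos (1995) minimize 0–1 loss with better exponents than the one considered here.

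The closest work is that of He, Miao and Little (2026), whose main result is their Lemma 1 together with their Theorem 4. Their derivation uses list homomorphisms, fusion laws, a nested combination generator and a stage-by-stage count. For global optimality it appeals to a theorem of He and Little (2023) about a single hyperplane, which is proved through point–hyperplane duality and the faces of an arrangement. The passage from one hyperplane to a network is left informal.

Our argument needs none of this machinery, and its ingredients are classical. Cover (1965) counted linear dichotomies. Murthy et al. (1994) and Nguyen and Sanner (2013) used hyperplanes through $D$ data points, whose labels can be chosen freely. Moving a hyperplane until it meets $D$ points is the textbook way to find an extreme ray of a cone. We combine these ideas into a statement about each individual data point, which then passes directly through the maximum. Our contributions are:

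- **A short, self-contained proof.** One lemma and one count give global optimality and both explicit complexity bounds. The whole argument is in Appendix A.
- **Constant working memory.** For fixed $D$ and $K$, the search needs $O(1)$ words besides the input.
- **A correction for ReLU networks.** Optimality holds for $K\le 2$, but the Deep-ICE search space misses the optimum for $D=2$, $K=4$. We give a valid replacement with a larger exponent.

Section 2 presents the search and the main theorem. Section 3 treats ReLU networks and is not needed for the main theorem. Section 4 concludes.

## 2 Theory

### 2.1 Affine units

Let $x_1,\dots,x_N\in\mathbb R^D$, $D\ge2$, have labels $t_n\in\{-1,1\}$, and write $\bar x_n=(x_n,1)$. As in He, Miao and Little (2026), the data are in *general position*: any $D+1$ of the vectors $\bar x_n$ are linearly independent. Since the bounds are asymptotic in $N$, we take $N\ge D+2$ and $N>K$. Arithmetic operations and comparisons have unit cost, and a number occupies one word. Throughout, $M=\binom ND$.

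A *unit* is a vector $w\in\mathbb R^{D+1}$. Its prediction at the $n$th point is
$$y_n(w)=\operatorname{sign}(w\cdot\bar x_n),$$
where $\operatorname{sign}(0)=1$, as in Appendix A.1 of that paper.

### 2.2 Problem specification

Write $[a]_+=\max(0,a)$. The rank-$K$ maxout network and the two-layer ReLU network compute
$$f_{\rm maxout}(x)=\max_{k\le K}\,w_k\cdot\bar x,\qquad f_{\rm ReLU}(x)=\sum_{k\le K}z_k[w_k\cdot\bar x]_+ .$$
We may take $z_k\in\{-1,1\}$, since the magnitude of an output weight can be absorbed into $w_k$. The task is to minimize the number of $n$ with $\operatorname{sign}f(x_n)\ne t_n$ over all real weights. For the maxout network this number is
$$E_{\text{0-1}}(w_1,\dots,w_K)=\#\{n:\max_k y_n(w_k)\ne t_n\}.\tag{1}$$

**An exhaustive search specification.** Each set of $D$ data points spans a hyperplane. The Deep-ICE search space $\mathcal S(N,K,D)$ consists of all choices of $K$ of these $M$ hyperplanes, each with an orientation.

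We make two details explicit. First, each hyperplane is tilted so that its $D$ spanning points receive their true labels. Second, a hyperplane may be chosen more than once. Repetition is necessary: if planar data have a triangular convex hull and all labels are $-1$, then any four distinct spanned lines put some point strictly on a positive side.

### 2.3 A candidate generator

For each $D$-element set $B\subseteq\{1,\dots,N\}$, use Gaussian elimination to find $v_B\ne0$ and $u_B$ with
$$v_B\cdot\bar x_n=0,\qquad u_B\cdot\bar x_n=t_n\qquad(n\in B).$$
By general position, both vectors exist, $v_B$ is unique up to scaling, and $v_B\cdot\bar x_n\ne0$ for $n\notin B$. Define two *candidates*
$$c_B^{\pm}=u_B\pm\lambda_Bv_B,\qquad \lambda_B=1+\max_{n\notin B}\frac{|u_B\cdot\bar x_n|}{|v_B\cdot\bar x_n|}.$$
The term containing $v_B$ vanishes on $B$ and dominates elsewhere, so
$$y_n(c_B^\pm)=\begin{cases}t_n,&n\in B,\\ y_n(\pm v_B),&n\notin B.\end{cases}\tag{2}$$

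**Lemma 1.** Replacement of a unit. *For every unit $w$ there is a candidate $c$ such that $y_n(c)\in\{y_n(w),t_n\}$ for all $n$.*

*Proof.* See Appendix A.1.

### 2.4 The search algorithm and its complexity

**Algorithm 1.**

1. List the candidates as $c_1,\dots,c_{2M}$.
2. For all $1\le i_1\le\dots\le i_K\le2M$, in lexicographic order, compute $E_{\text{0-1}}(c_{i_1},\dots,c_{i_K})$.
3. Return a tuple of least loss.

**Theorem 1.** The Deep-ICE theorem. *Algorithm 1 returns a rank-$K$ maxout network of globally minimal 0–1 loss. It can be implemented in time*
$$O\!\left(KN\,2^{K-1}\binom MK+ND^3M\right)\tag{3}$$
*and, simultaneously, space*
$$O\!\left(K\binom M{K-1}+N\binom N{D-1}\right),\tag{4}$$
*with absolute implied constants. For fixed $D$ and $K$, it can be implemented in time $O(N^{DK+1})$ with $O(1)$ words of working memory.*

*Proof.* See Appendix A.2 for optimality and Appendix A.3 for the bounds.

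Expressions (3) and (4) are those of Theorem 4 of He, Miao and Little (2026). No candidate vanishes at a data point, so the returned network is also optimal if an output of zero always counts as an error.

**Other losses.** For a loss $\sum_nL_n(\hat y_n)$ of the predicted labels, let $t_n$ be a label minimizing $L_n$. The proof applies unchanged, because it compares networks point by point.

For an arbitrary computable loss of the whole prediction vector, build candidates from all $2^D$ labelings of each $B$. Lemma 1, applied with $t_n=y_n(w)$, shows that these candidates reproduce the predictions of every unit $w$. For fixed $D$ and $K$, the search then takes $O(N^{DK+1})$ operations and $O(N^{DK})$ evaluations of the loss.

**Minimizing over $\mathcal S$.** Run the same loop on the vectors $\pm v_B$, tabulate values instead of signs, and skip tuples that repeat a set $B$. This visits each member of $\mathcal S(N,K,D)$ once. It therefore finds the best member within the bounds (3) and (4) for either activation, as the original specification requires.

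## 3 Analysis of ReLU networks

It remains to ask whether such a search finds the best ReLU network over *all* weights. For the smallest networks it does.

**Corollary 1.** Small ReLU networks. *For ReLU networks with $K\le2$, or with any $K$ and output weights of one sign, the 0–1 loss can be minimized within the bounds of Theorem 1.*

*Proof.* See Appendix B.1.

In general it does not. Multiplying one maxout unit by a positive number changes no prediction, whereas doing so to a ReLU unit can move the decision boundary. A list of oriented hyperplanes does not record these scales.

**Theorem 2.** Failure of the search space. *Let $D=2$ and $K=4$. For every $q\ge1$ there are $N=9q$ points in general position with the following property. For every finite nonempty family $\mathcal F$ of classifiers, some labeling is fitted without error by a ReLU network, while each member of $\mathcal F$ makes at least*
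$$\tfrac12\left((q+1)\,|\mathcal F|^{-1/9}-1\right)$$
*errors.*

*Proof.* See Appendix B.2.

The space $\mathcal S(N,4,2)$ describes $O(N^8)$ networks, independently of the labels. This remains true for any fixed rule for scaling the normals, even if lines may repeat and output signs are chosen separately from orientations. Hence, on some inputs, **Deep-ICE makes $\Omega(N^{1/9})$ errors although the optimal ReLU network makes none.** Forgiving the points on the four chosen lines removes at most eight errors.

Searching over all the weights jointly restores exactness.

**Theorem 3.** Exact training of ReLU networks. *For fixed $D$ and $K$, a two-layer ReLU network of globally minimal 0–1 loss can be found in time $O(N^{(D+1)K})$. General position is not required.*

*Proof.* See Appendix B.3.

## 4 Discussion and conclusion

The Deep-ICE theorem rests on two facts. Every unit can be replaced by a candidate without acquiring a new mistake, and taking a maximum preserves this property. The search is then an ordinary loop whose iterations are independent.

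We have not proved the bound $O(N^{DK+1})$ for unrestricted ReLU networks with $K\ge3$. Theorem 2 refutes the claim that Deep-ICE solves that problem for all $K$. It does not exclude a different algorithm with the same running time, and we leave that question open.

## Reproducibility statement

No result depends on an experiment or a machine computation. The proofs below use no theorem from the cited works.

## A Proof of the main theorem

### A.1 Replacement of a unit

Call a nonzero vector $v$ *compatible* if $y_n(w)\,(v\cdot\bar x_n)\ge0$ for all $n$. One exists: take $w$ itself, or $(0,\dots,0,1)$ if $w=0$. Choose a compatible $v$ whose zero set $B=\{n:v\cdot\bar x_n=0\}$ is largest. General position gives $|B|\le D$.

Suppose $|B|<D$. The vectors orthogonal to all $\bar x_n$ with $n\in B$ form a space of dimension at least two, so this space contains some $p$ independent of $v$. The $\bar x_n$ span $\mathbb R^{D+1}$, so $p\cdot\bar x_n\ne0$ for some $n\notin B$. Hence there is a real $\tau$ of least absolute value for which $v+\tau p$ vanishes at a data point outside $B$. By minimality, no inner product has passed through zero. Thus $v+\tau p$ is compatible and has a larger zero set, a contradiction.

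So $|B|=D$, and $v$ is a positive multiple of $v_B$ or $-v_B$. By (2), the corresponding candidate predicts $t_n$ on $B$ and $y_n(w)$ outside $B$. This proves Lemma 1. ∎

### A.2 Global optimality

Take an optimal network and replace each unit by a candidate from Lemma 1. If $t_n=1$, the predictions of the units at $x_n$ can only increase, and so can their maximum. If $t_n=-1$, they can only decrease, and so can their maximum. Every correctly classified point therefore stays correct. The new network is optimal, and Algorithm 1 visits it, up to the order of its units. ∎

### A.3 Complexity analysis

**Fixed $D$ and $K$.** There are at most $(2M)^K=O(N^{DK})$ tuples. Represent each candidate by its pair $(B,\pm)$. For each tuple, compute its $K$ candidates afresh and count the errors. This takes $O(N)$ time and $O(1)$ words, which proves the last assertion of Theorem 1.

The remaining two paragraphs track the dependence on $D$ and $K$.

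**Time bound (3).** Since $2\le D\le N-2$ and $N>K$, we have $M\ge\binom N2\ge\binom K2+K$. The number of tuples is $\binom{2M+K-1}{K}$, and
$$\frac{\binom{2M+K-1}{K}}{2^K\binom MK}=\prod_{i=0}^{K-1}\left(1+\frac{3i}{2(M-i)}\right)\le\exp\left(\frac{3\binom K2}{2(M-K+1)}\right)<e^{3/2}.$$
Compute each candidate and its row of $N$ predictions once, at a cost of $O(D^3+ND)$ per candidate. By (1), a tuple is scored from its $K$ rows in $O(KN)$ time. This gives (3).

**Space bound (4).** The input and the candidates occupy $O(DM)$ words, and $DM=(N-D+1)\binom N{D-1}$. The loop uses $O(K)$ indices. Only the rows remain to be stored.

- If $K\ge3$, store all $2M$ rows. They fit because $MN\le M(M-1)\le2\binom M{K-1}$.
- If $K\le2$, split the candidates into $\lceil 2M/D\rceil$ blocks of size at most $D$. For each choice of $K$ blocks, rebuild their rows and score their tuples in $O(ND^2)$ time and $O(ND)$ space. The total time is $O(NDM)$ for $K=1$ and $O(NM^2)$ for $K=2$, both within (3).

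This completes the proof of Theorem 1. ∎

## B Proofs for ReLU networks

### B.1 Small ReLU networks

Appendix A.2 uses only that the maximum is nondecreasing in each argument. So Theorem 1 also holds with $\min$ in place of $\max$.

If all $z_k=-1$, the ReLU network predicts $\min_k y_n(-w_k)$. If all $z_k=1$, it always predicts $1$. For $K=2$ and $z=(1,-1)$, note that $[a]_+\ge[b]_+$ exactly when $-b\ge0$ or $a-b\ge0$. The prediction is therefore
$$\max\{y_n(-w_2),\,y_n(w_1-w_2)\},$$
and the substitution $(w_1,w_2)\mapsto(-w_2,w_1-w_2)$ is invertible. The case $z=(-1,1)$ is symmetric. Solve each applicable case by Theorem 1 and keep the best result. ∎

### B.2 Failure of the search space

We construct $(q+1)^9$ labelings that ReLU networks fit exactly, by moving nine points of a hexagonal decision boundary independently.

**Nine boundary points.** Identify the plane with $\{(a_1,a_2,a_3):a_1+a_2+a_3=0\}$. Let $p_1,\dots,p_9$ be the six permutations of $(1,-\frac13,-\frac23)$ and the three permutations of $(\frac12,\frac12,-1)$. Let $S_i$ index the positive coordinates of $p_i$. Consider the four-unit networks
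$$f=[1]_+-[b_1]_+-[b_2]_+-[b_3]_+,$$
where the $b_k$ are affine functions on the plane. For $r\in\mathbb R^9$, impose on their nine coefficients the linear equations
$$\sum_{k\in S_i}b_k(r_ip_i)=1\qquad(i=1,\dots,9).\tag{5}$$

At $r=(1,\dots,1)$, the coordinate functions $b_k=a_k$ solve (5). The system is also nonsingular there. Indeed, in a solution of the homogeneous system, $b_k$ vanishes at two points of the line $a_k=1$, so $b_k=\mu_k(a_k-1)$ for some $\mu_k$. The other three equations give $\mu_j+\mu_k=0$ for all $j\ne k$, so every $\mu_k$ is zero.

**Many labelings.** Near $(1,\dots,1)$, the solution of (5) thus exists and depends continuously on $r$. Choose $\delta>0$ so small that the following hold for all $r\in[1-\delta,1+\delta]^9$ and all $i$:

- On the segment $I_i=\{\rho p_i:|\rho-1|\le\delta\}$, each $b_k$ has the strict sign of $a_k(p_i)$.
- The function $\rho\mapsto f(\rho p_i)$, which is then affine on this segment, has negative slope. (Its slope is $-1$ when $b_k=a_k$.)

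By (5), $f(\rho p_i)$ is positive on $I_i$ for $\rho<r_i$ and negative for $\rho>r_i$.

Place $q$ distinct data points in the interior of each $I_i$. Each $r_i$ can be chosen independently in any of the $q+1$ gaps. So for every $j\in\{0,\dots,q\}^9$, some network is positive on the first $j_i$ points of each $I_i$ and negative on the rest. These finitely many networks are continuous and nonzero at the data points. We can therefore perturb the data into general position without changing any sign. In particular, the convention for $\operatorname{sign}(0)$ plays no role.

**Counting.** Let $h$ be the least integer such that each of these labelings is fitted with at most $h$ errors by some member of $\mathcal F$. Labelings $j$ and $j'$ differ at $\sum_i|j_i-j_i'|$ points. If one classifier makes at most $h$ errors on both, then $|j_i-j_i'|\le2h$ for every $i$. One classifier thus serves at most $(2h+1)^9$ labelings, and
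$$(q+1)^9\le|\mathcal F|\,(2h+1)^9.$$
Solving for $h$ proves Theorem 2. ∎

### B.3 Exact training of ReLU networks

We use a standard fact about hyperplane arrangements (see Edelsbrunner, 1987) and include its proof. The *pattern* of $m$ linear forms at a point is their vector of signs in $\{-,0,+\}^m$.

**Lemma 2.** Listing patterns. *Fix $d\ge1$. Given $m\ge1$ linear forms on $\mathbb R^d$, one can list, in time $O(m^d)$, a set of $O(m^{d-1})$ points realizing every pattern that occurs.*

*Proof.* Discard the forms that are identically zero. If none remain, list $0$. If $d=1$, list $-1,0,1$.

Otherwise, for each form $\ell$, choose $u$ with $\ell(u)=1$ and recurse on $\ker\ell$ with all the forms restricted to it. For each returned point $p$, list $p$ and $p\pm\varepsilon u$. Here $\varepsilon>0$ is small enough to preserve all nonzero signs at $p$, and is found in $O(m)$ time. The size and time bounds follow by induction on $d$.

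A pattern containing a zero occurs in some kernel, so it is found by induction. A pattern without zeros defines an open polyhedral cone, which has a facet in some $\ker\ell$. Choose a point of this facet at which only multiples of $\ell$ vanish. The recursion returns a point $p$ with the same pattern as this point. Every form that is not a multiple of $\ell$ has the desired sign at $p$, and one of $p\pm\varepsilon u$ also gives the desired signs to the multiples of $\ell$. ∎

*Proof of Theorem 3.* Fix $z\in\{-1,1\}^K$ and put $d=(D+1)K$. Apply Lemma 2 to the $(2^K-1)N$ forms
$$\ell_{n,S}(w_1,\dots,w_K)=\sum_{k\in S}z_k\,w_k\cdot\bar x_n,\qquad\emptyset\ne S\subseteq\{1,\dots,K\}.$$
The signs of the singleton forms determine the set $S$ of units that are positive at $x_n$. The network's output there is $\ell_{n,S}$, or $0$ if $S$ is empty. Hence the pattern determines the loss, and the list contains an optimal network for this $z$. Score each of the $O(N^{d-1})$ listed networks in $O(N)$ time, and repeat for all $2^K$ choices of $z$. The total time is $O(N^d)$. ∎
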